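# How Wasteful Can Signaling Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frankel and Kartik (2026) show that the separating equilibrium of an isoelastic signaling game burns the fraction $\beta/(\beta+\sigma)$ of surplus. What about other equilibria and other games? I allow pooling, mixing, noisy observation, arbitrary action sets, and costs that are neither multiplicative nor single crossing. Pay equals expected productivity, and types have a positive continuous density on an interval starting at zero. Across games whose costs fall in type with elasticity at least $\sigma$, I find the greatest equilibrium waste exactly. In the aggregate it equals $\beta/(\beta+\sigma)$ if and only if the prior satisfies a hazard-rate condition. Across games with elasticity between zero and $\sigma$, I give tight lower bounds on waste in terms of the information conveyed, provided productivity has finite variance. For multidimensional types, I characterize when $\beta/(\beta+\sigma)$ remains an upper bound.

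## 1. Introduction

Separation has a price. Frankel and Kartik (2026), hereafter FK, compute it for the Spence (1973) model with a continuum of types. Their main theorem assumes that the cost of action $a$ to type $\theta$ factors as $D(a)S(\theta)$. The share of surplus that a type burns then depends neither on the stakes nor on $D$. If being recognized as $\theta$ is worth $s\theta^\beta$ and $S(\theta)=\theta^{-\sigma}$, the share is $\beta/(\beta+\sigma)$.

But what does this number say about signaling at large? It comes from one equilibrium of one game: types separate, a single action is observed perfectly, and costs factor. FK note that pooling, non-multiplicative costs, and a second dimension of private information all lie outside their formula.

One might guess that separation is the most wasteful outcome, since it draws the most distinctions. That is false in general, as an equilibrium with just two pools can burn nearly everything. One might also hope that an elaborate test, with several tasks and random grades, could convey information much more cheaply. Assessing such guesses requires ranging over games as well as equilibria.

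This paper does so. In Section 2, an agent's type has a positive continuous density on an interval starting at zero, and a market pays her expected productivity. Her actions and the market's observation of them are arbitrary. Some action is free, and costs are otherwise restricted only in how fast they fall with type.

The main result, Theorem 1 in Section 3, concerns games whose costs fall at least as fast as $S$. It gives the greatest equilibrium waste across all these games, for every such prior and every group of types. In an isoelastic environment,
$$W\le \frac{\beta}{\beta+\sigma}$$
holds for aggregate waste in all their equilibria if and only if a hazard-rate condition holds. A log-concave density of $\ln\theta$ suffices. The bound holds type by type if and only if $\theta^\sigma$ has a nondecreasing density.

Theorem 2 concerns games whose costs fall at most as fast as $S$, and assumes that productivity has finite variance. It bounds aggregate waste from below in terms of $R^2$, the share of that variance the market learns. For example, in an isoelastic environment with prior $F(\theta)=\theta^z$ and $z\ge\sigma-\beta$,
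$$W\ge \frac{\beta}{\beta+\sigma}\left[1-(1-R^2)^{\frac{\beta+\sigma}{2\beta+z}}\right],$$
and the bound is attained at every $R^2$. FK's formula is where the two bounds meet.

Section 4 adds further dimensions of private information, possibly correlated with $\theta$. For isoelastic environments, Theorem 3 says exactly when the upper bound survives. Section 5 applies this to noisy exams, and Section 6 discusses limitations.

**Related Literature.** The closest paper is FK. Their appendices also treat some non-multiplicative costs, but only in separating equilibria under single crossing.

With multiplicative costs and one-dimensional types, much is known about pooling. Hartline and Roughgarden (2008), Hoppe, Moldovanu and Sela (2009), and Xiao (2026) connect its welfare effects to hazard rates. Rayo (2013) and Onuchic and Ray (2023) find optimal categories by ironing. Krishna et al. (2026) study when pooling helps every type. Whitmeyer (2026) gives conditions under which a single bottom pool is the best deterministic classification. Saeedi and Shourideh (2026) treat random ratings for which expected pay is monotone. Restricted to multiplicative costs, Theorems 1 and 2 are applications of the methods in this literature, notably those of Myerson (1981) and Kleiner, Moldovanu and Strack (2021).

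The contribution here is to obtain exact bounds without that restriction. Expected pay then need not rise with type, and it no longer determines payoffs. A bound on how fast costs fall leaves usable incentive constraints in only one direction. For Theorem 1, I use the monotone envelope associated with such constraints by Krähmer and Strausz (2025); see also Yang (2022) on downward constraints in costly screening. Theorem 2 needs a different argument, because payoffs and information must be controlled together.

Quinzii and Rochet (1985) and Engers (1987) study multidimensional separation, and Frankel and Kartik (2019) study signals that confound ability with gaming. The proof of Theorem 3 adapts the pairwise pooling argument of Rayo and Segal (2010).

## 2. Model

An agent privately knows her type $\theta\in\Theta:=(0,\bar\theta)$, where $\bar\theta\le\infty$. The prior is $F$ and her productivity is $V(\theta)$. A *game* specifies a set of actions, a distribution $P(\cdot\mid a)$ of the signal $y$ generated by each action $a$, and a cost $C(a,\theta)\in[0,\infty)$. The market observes only $y$. Spaces are standard Borel and maps are measurable. Costs will be compared with a benchmark *strain* function $S$.

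**Assumption 1.**

1. $F$ has a continuous density $f>0$ on $\Theta$.
2. $V$ is continuous and strictly increasing, with $V(0+)=0$ and $\mathbb E[V]<\infty$.
3. $S$ is positive and continuously differentiable, with $S'<0$ and $S(0+)=\infty$.
4. Some action is free for all types, and every $C(a,\cdot)$ is nonincreasing.

Write $v:=1/S$, with $v(0):=0$. The environment is *isoelastic* if $V(\theta)=s\theta^\beta$ and $S(\theta)=\theta^{-\sigma}$ for some $s,\beta,\sigma>0$.

**Definition 1.** A game is *steep* if $C(a,\theta)/S(\theta)$ is nonincreasing in $\theta$ for every $a$. It is *flat* if this ratio is nondecreasing in $\theta$ for every $a$.

When $S(\theta)=\theta^{-\sigma}$ and costs are smooth, these conditions say that the strain elasticity $-\partial\ln C/\partial\ln\theta$ is at least $\sigma$ or at most $\sigma$, respectively. The elasticity may vary with both action and type. A game is both steep and flat exactly when its costs are *multiplicative*: $C(a,\theta)=D(a)S(\theta)$. FK's game, which I call the *classic game*, has multiplicative costs, $a\in[0,\infty)$, $y=a$, and $D$ an increasing bijection of $[0,\infty)$.

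**Equilibrium.** An equilibrium consists of a possibly mixed strategy and a pay schedule $p(y)\ge0$. Pay satisfies $p(y)=\mathbb E[V\mid y]$ almost surely. With $r(a):=\int p\,dP(\cdot\mid a)$, each type's payoff
$$U(\theta):=\sup_a\,[r(a)-C(a,\theta)]$$
is finite, and her strategy attains it with probability one. Let $X(\theta)$ denote her expected pay. By Assumption 1, $U$ is nondecreasing and $0\le U\le X$.

**The Waste Ratio.** A *group* $G$ is a single type or a set of types with positive probability. Write $\mathbb E_G$ for the average over $G$.

**Definition 2.** The *waste ratio* of group $G$ is
$$W_G:=1-\frac{\mathbb E_G[U]}{\mathbb E_G[V]}.$$

For a single type this is FK's ratio $W(\theta)$, the shortfall relative to complete information. Outside separating equilibria, it includes any transfer to or from other types. Transfers cancel in the population, so aggregate waste is $W:=W_\Theta=\mathbb E[C]/\mathbb E[V]$.

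## 3. The Limits of Waste

For a function $Z\ge0$ and a group $G$, define
$$U_Z(\theta):=S(\theta)\int_0^\theta Z\,dv,\qquad \psi_G(t):=\frac{v'(t)}{f(t)}\,\mathbb E_G\big[S(\theta)\mathbf 1\{\theta\ge t\}\big].$$
Tonelli's theorem gives
$$\mathbb E_G[U_Z]=\mathbb E[Z\psi_G]. \tag{1}$$
The *rent weight* $\psi_G(t)$ thus measures how much the pay of type $t$ contributes to the group's payoff. Taking $Z=1$ shows that $\mathbb E[\psi_G]=1$. Write $\psi:=\psi_\Theta$. The separating payoff in the classic game is $U_V$, which equals $\frac{\sigma}{\beta+\sigma}V$ under isoelasticity.

For a family $\mathcal P$ of disjoint open intervals and an integrable $\chi\ge0$, let $\chi_{\mathcal P}$ replace $\chi$ by its $F$-average on each interval. Since this is a conditional expectation,
$$\mathbb E[V\chi_{\mathcal P}]=\mathbb E[V_{\mathcal P}\chi]. \tag{2}$$
Lemma 1 in Appendix A shows that the classic game has an equilibrium that pools each interval of $\mathcal P$ and separates all other types. In it, $X=V_{\mathcal P}$ and $U=U_X$.

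Two such families are obtained by ironing. Let $K_\chi(q):=\int_0^{F^{-1}(q)}\chi\,dF$ for $q\in[0,1]$. Define $\chi^\downarrow(\theta)$ as the left derivative at $F(\theta)$ of the least concave majorant of $K_\chi$. Define $\chi^\uparrow$ likewise from the greatest convex minorant. Both are nonnegative, $\chi^\downarrow$ is nonincreasing, and $\chi^\uparrow$ is nondecreasing. Each equals $\chi_{\mathcal P}$ almost everywhere, where $\mathcal P$ consists of its *ironing intervals*: the maximal intervals on which the relevant envelope differs from $K_\chi$.

I will repeatedly use the following *tail comparison* for nonnegative functions $g,h,k$. If $\int_0^t g\,dF\ge\int_0^t h\,dF$ for all $t$ and $k$ is nonincreasing, then $\mathbb E[gk]\ge\mathbb E[hk]$. The same holds with upper tails and nondecreasing $k$. Both statements follow from $k=\int_0^\infty\mathbf 1\{k>x\}\,dx$.

### 3.1. The Ceiling on Dissipation

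**Theorem 1.** *Fix any group $G$.*

1. *The greatest value of $W_G$ across all equilibria of all steep games is*
$$\overline W_G=1-\frac{\mathbb E[V\psi_G^\downarrow]}{\mathbb E_G[V]}.$$
*It is attained in the classic game.*
2. *$\overline W_G$ equals the group's waste under separation if and only if $\psi_G$ is nonincreasing. In an isoelastic environment, this condition is therefore necessary and sufficient for*
$$W_G\le\frac{\beta}{\beta+\sigma} \tag{3}$$
*to hold in every equilibrium of every steep game.*

So neither noise, nor extra actions, nor a failure of single crossing can hurt a group more than interval pooling in the classic game does. Like FK's ratio, the ceiling is independent of stakes and difficulty.

The proof rests on the observation that a type can imitate whichever lower type is paid the most.

**Proof of Theorem 1.** *Step 1: Incentives.* Fix an equilibrium and let $u:=vU$. Then $u$ is nonnegative and nondecreasing, with $u(0):=u(0+)=0$. If $a$ is optimal for type $t$ and $v(\theta)C(a,\theta)\le v(t)C(a,t)$, then
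$$u(\theta)\ge v(\theta)r(a)-v(t)C(a,t)=u(t)+[v(\theta)-v(t)]\,r(a).$$
Averaging over the actions of type $t$ gives
$$u(\theta)\ge u(t)+[v(\theta)-v(t)]\,X(t). \tag{4}$$
This holds for $\theta>t$ in a steep game, and for $\theta<t$ in a flat game.

*Step 2: The running maximum.* Let the game be steep and put $X^*(\theta):=\sup_{t\le\theta}X(t)$. For a finite set $T\subset\Theta$, let $X_T(x):=\max\{X(t):t\in T,\ t\le x\}$, with $\max\emptyset:=0$.

Fix $\theta$, let $t_1<\dots<t_n$ be the jumps of $X_T$ below $\theta$, and set $t_{n+1}:=\theta$. Then $X_T=X(t_i)$ on $[t_i,t_{i+1})$. Summing (4) over consecutive points gives $u(\theta)\ge\int_0^\theta X_T\,dv$.

Choose an increasing sequence of finite sets along which $X_T\to X^*$ at every rational type. These functions are nondecreasing and $X_T\le X^*$, so convergence holds at every continuity point of $X^*$. Monotone convergence yields
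$$U\ge U_{X^*}. \tag{5}$$

*Step 3: Beliefs.* Fix $t$ and let $\pi(y):=\mathbb P(\theta\le t\mid y)$. Iterated expectations give $\mathbb E[X\mathbf 1\{\theta\le t\}]=\mathbb E[p\pi]=\mathbb E[V\pi]$. Since $\mathbb E[\pi]=F(t)$,
$$\int_0^t(X-V)\,dF=\mathbb E\big[(V(\theta)-V(t))\,(\pi-\mathbf 1\{\theta\le t\})\big]\ge0. \tag{6}$$
The inequality holds because the two factors never have opposite signs. This step applies to any game.

*Step 4: The bound.* We have
$$\mathbb E_G[U]\ \ge\ \mathbb E[X^*\psi_G]\ \ge\ \mathbb E[X^*\psi_G^\downarrow]\ \ge\ \mathbb E[V\psi_G^\downarrow].$$
The first inequality follows from (5) and (1). The second is a tail comparison: $X^*$ is nondecreasing, and $\psi_G$ has larger upper-tail integrals than $\psi_G^\downarrow$. The third is another: $\psi_G^\downarrow$ is nonincreasing, and $X^*\ge X$ has larger lower-tail integrals than $V$ by (6).

Let $\mathcal P$ consist of the ironing intervals of $\psi_G^\downarrow$. By (1) and (2), the equilibrium of the classic game that pools them has $\mathbb E_G[U]=\mathbb E[V_{\mathcal P}\psi_G]=\mathbb E[V\psi_G^\downarrow]$. This proves part 1.

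*Step 5: Comparison with separation.* Let $K:=K_{\psi_G}$ and let $\widehat K$ be its least concave majorant. The group's separating payoff $\mathbb E[V\psi_G]$ is at most $\mathbb E_G[V]<\infty$. Writing $V(\theta)=\int_0^\theta dV$ and changing the order of integration,
$$\mathbb E[V\psi_G]-\mathbb E[V\psi_G^\downarrow]=\int_\Theta(\widehat K-K)(F(t))\,dV(t).$$
The integrand is continuous and nonnegative, and $V$ is strictly increasing. So the difference vanishes exactly when $K$ is concave. As $\psi_G$ is left-continuous, that is equivalent to $\psi_G$ being nonincreasing. ∎

With multiplicative costs, (4) holds for all pairs of types. Then $u$ is a convex function of $v$ with slope $X$, so
$$U=U_X. \tag{7}$$
Setting $X=V$ recovers FK's invariance and their isoelastic formula.

The condition in Theorem 1 is easy to check. Under isoelasticity, setting $f=0$ outside $\Theta$,
$$\psi(\theta)=\sigma\int_1^\infty x^{-\sigma}\,\frac{f(\theta x)}{f(\theta)}\,dx. \tag{8}$$
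Call the prior *regular* if this function is nonincreasing. Equivalently, the measure $\theta^{-\sigma}dF$ has a nondecreasing hazard rate in $\ln\theta$.

**Corollary 1.** *In an isoelastic environment, consider all equilibria of all steep games.*

1. *The bound (3) always holds for every single type if and only if $\theta^{1-\sigma}f(\theta)$ is nondecreasing.*
2. *It always holds in the aggregate if and only if the prior is regular. In that case it also holds for every bottom group $(0,t)$.*
3. *The prior is regular if $\ln\theta$ has a log-concave density.*

**Proof.** Part 1 follows from $\psi_{\{\theta\}}(t)=\sigma\theta^{-\sigma}\mathbf 1\{t\le\theta\}\,t^{\sigma-1}/f(t)$. For part 2, apply Theorem 1 to $G=\Theta$. With $H(\theta):=\int_\theta^{\bar\theta}S\,dF$, we also have
$$F(t)\,\psi_{(0,t)}(\theta)=\psi(\theta)\max\{1-H(t)/H(\theta),\,0\}.$$
Under regularity this is a product of nonnegative nonincreasing functions. For part 3, log-concavity makes $f(\theta x)/f(\theta)$ nonincreasing in $\theta$ for each $x\ge1$. ∎

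Lognormal, gamma, Weibull, and power priors are therefore regular.

**Example 1.** Take an isoelastic environment with $F(\theta)=\theta^z$ on $(0,1)$. The aggregate ceiling is $\beta/(\beta+\sigma)$ for every $z>0$, and so is each type's ceiling when $z\ge\sigma$. When $z<\sigma$, ironing $\psi_{\{\theta\}}$ pools $(0,\theta)$ and leaves type $\theta$ the payoff $\frac{z}{z+\beta}V(\theta)$. Thus
$$\overline W(\theta)=\frac{\beta}{\beta+\min\{\sigma,z\}}.$$

**Example 2.** Without regularity, aggregate waste can approach one. Take an isoelastic environment on $(0,1)$. Let the prior put mass $1-\delta$ on $(1-\delta,1)$ and mass $\delta-\delta^2$ on $(0,\delta)$. Pool the types on each side of $1-\delta$. As $\delta\to0$, the pay of the two pools tends to $0$ and $s$. Each type in the upper pool spends at least $(1-\delta)^\sigma$ times the pay gap, so $W\to1$.

**Example 3.** Pay need not be monotone in a steep game. Let $s=\beta=\sigma=1$, with uniform types on $(0,1)$. Three actions yield grades $L,M,H$ at costs $0$, $0.1275/\theta$, and $0.2325/\theta$. A fourth also yields $M$; it costs $1/\theta$ if $\theta\le0.9$ and nothing otherwise. There is an equilibrium in which types take the four actions in order, with cutoffs $0.3$, $0.6$, and $0.9$. The grades are paid $0.15$, $0.575$, and $0.75$. The best types share a grade with mediocre ones, much as in the countersignaling of Feltovich, Harbaugh and To (2002).

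Outside multiplicative costs, one cannot hope for an exact formula that is free of stakes. Appendix E proves a converse to FK's invariance result: with smooth costs in their model, separating waste is independent of stakes only if costs factor.

### 3.2. The Floor on Dissipation

Complete pooling wastes nothing, so a useful lower bound must depend on what the market learns. Assume in this subsection that $\mathbb E[V^2]<\infty$. Measure informativeness by
$$R^2:=\frac{\operatorname{Var}(p)}{\operatorname{Var}(V)}=\frac{\mathbb E[XV]-\mathbb E[V]^2}{\operatorname{Var}(V)},$$
where the equality uses $\mathbb E[p^2]=\mathbb E[pV]=\mathbb E[XV]$.

**Theorem 2.** *Suppose $\mathbb E[V^2]<\infty$.*

1. *For each $\lambda\ge0$, the minimum of $W-\lambda R^2$ across all equilibria of all flat games is attained in the classic game. A minimizer pools the ironing intervals of $(\psi+\ell V)^\uparrow$, where $\ell:=\lambda\mathbb E[V]/\operatorname{Var}(V)$.*
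2. *Suppose $\psi$ is a nonincreasing convex function of $V$. For $t\in\Theta$, take the equilibrium of the classic game that pools only $(0,t)$. Every equilibrium of a flat game with at least as high an $R^2$ has at least as high a $W$.*

The proof is in Appendix B. Its main step replaces the possibly non-monotone pay $X$ by $X^\uparrow$, and payoffs by $U_{X^\uparrow}$. This raises the covariance of pay with productivity. The comparison of payoffs is not type by type, but flatness ensures that types gain on average within every ironing interval.

**Corollary 2.** *In an isoelastic environment with $F(\theta)=\theta^z$ on $(0,1)$ and $z\ge\sigma-\beta$, every equilibrium of every flat game satisfies*
$$W\ge \frac{\beta}{\beta+\sigma}\left[1-(1-R^2)^{\frac{\beta+\sigma}{2\beta+z}}\right].$$
*Equality is attained in the classic game for each $R^2\in[0,1]$.*

**Example 4.** Let $V(\theta)=s\theta$, with uniform types on $(0,1)$. Under any costs $D(a)/\theta$,
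$$\tfrac12\big[1-(1-R^2)^{2/3}\big]\le W\le\tfrac12.$$
Revealing seven eighths of the variance thus burns between $37.5\%$ and $50\%$ of surplus.

If the strain elasticity is only known to lie in $[1,2]$, use $\sigma=2$ for the floor and $\sigma=1$ for the ceiling. This gives $R^2/3\le W\le1/2$. One such cost is $a^2/\theta+a^3/\theta^2$, for which FK find that separating waste ranges over $(1/3,1/2)$ as stakes vary.

## 4. What if Types Have More Dimensions?

Now let the type be $(\theta,\omega)$, where $\theta$ has a continuous conditional density $f(\cdot\mid\omega)>0$ on $\Theta$. Productivity is $V=g(\omega)\theta^\beta$, with $g>0$ and $\mathbb E[V]<\infty$. The benchmark strain is $\theta^{-\sigma}$. Both costs and the signal distribution may depend on $\omega$. Part 4 of Assumption 1 and Definition 1 are applied for each fixed $\omega$. Define $\psi(\theta,\omega)$ by (8), using $f(\cdot\mid\omega)$.

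For instance, $\omega$ may be test-taking skill. Alternatively, $\theta$ and $\omega$ may be the length and direction of a vector of skills, with productivity and costs homogeneous in that vector.

Say that $V$ and $\psi$ are *oppositely ordered* if no point in the support of their joint distribution exceeds another strictly in both coordinates.

**Theorem 3.** *In this multidimensional isoelastic environment:*

1. *Every equilibrium of a steep game satisfies*
$$W\le\frac{\beta}{\beta+\sigma}+\frac{\mathbb E[\operatorname{Cov}(V,\psi\mid y)]}{\mathbb E[V]},$$
*with equality if costs are multiplicative.*
2. *$W\le\beta/(\beta+\sigma)$ in every equilibrium of every steep game if and only if $V$ and $\psi$ are oppositely ordered. Otherwise the bound fails in a game with multiplicative costs.*

The proof is in Appendix C. For multiplicative costs, part 1 is an exact correction to FK's formula. It depends on the game only through what the market fails to learn. It vanishes whenever productivity is revealed, even if the type is not.

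By part 2, a trait that is unproductive and independent of $\theta$ cannot break the ceiling under a regular prior. This is so however the trait affects signals and costs, provided the game stays steep.

## 5. Application: Noisy Exams

FK suggest that differences in test-taking aptitude could upset their conclusions about exam difficulty. A log-linear relative of the linear model in Frankel and Kartik (2019) shows what aptitude and noise each do.

Let productivity be $s\theta^\beta$, and let $(\ln\theta,\ln\omega)$ be nondegenerate bivariate normal. Preparation $a\ge0$ costs $a^\gamma\theta^{-\sigma}/\omega$, with $\gamma>0$. The score is $y=ae^\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,\tau^2)$. Put $k:=\sigma\ln\theta+\ln\omega$ and assume $c:=\operatorname{Cov}(\ln\theta,k)>0$.

**Proposition 1.** *The equation*
$$\frac{W}{1-W}=\frac{\beta c}{\operatorname{Var}(k)+\gamma^2\tau^2(1-W)^2} \tag{9}$$
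*has a solution in $(0,1)$, and each such solution is the aggregate waste of an equilibrium.*

The proof is in Appendix D. Stakes are absent from (9), and difficulty enters only through $\gamma\tau$. In these equilibria it is therefore noise, rather than aptitude, that makes difficulty matter.

Aptitude can instead break the ceiling. If $\omega$ is independent of $\theta$, Theorem 3 caps waste at $\beta/(\beta+\sigma)$ in all equilibria. With correlation and $\tau=0$, however, the solution of (9) exceeds that cap exactly when $\operatorname{Cov}(\ln\omega,k)<0$, because $\operatorname{Var}(k)=\sigma c+\operatorname{Cov}(\ln\omega,k)$. Weak students are then good enough at gaming to erode the cost advantage of strong ones.

## 6. Conclusion

The ratio $\beta/(\beta+\sigma)$ describes more than one equilibrium. In an isoelastic environment with a regular prior, it is the greatest aggregate waste in any game whose strain elasticity is at least $\sigma$. When the elasticity is at most $\sigma$ and variance is finite, no game improves on interval pooling for any linear tradeoff between waste and $R^2$.

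The analysis has three main limitations. First, pay is expected productivity. FK's welfare application instead pays a convex function of the expected type. The two rules agree under separation, but my bounds for other equilibria use linearity in beliefs.

Second, I impose no refinement. The bounds remain valid under any refinement, but they may cease to be tight, since the pooling equilibria that attain them use pessimistic off-path beliefs.

Third, with multidimensional types I determine when the ceiling is $\beta/(\beta+\sigma)$, but not its value when that condition fails.

## Appendix A. Constructing Equilibria

**Lemma 1.** *Let $Z:\Theta\to[0,\infty)$ be nondecreasing, and put $b(t):=\int_0^t[Z(t)-Z(x)]\,dv(x)\ge0$.*

1. *For each $\theta$, the choice $t=\theta$ maximizes $Z(t)-b(t)S(\theta)$, with value $U_Z(\theta)\ge0$.*
2. *For any family $\mathcal P$ of disjoint open intervals, the classic game has an equilibrium that pools each interval and separates all other types. It has $X=V_{\mathcal P}$ and $U=U_X$.*

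**Proof.** Part 1 follows from
$$v(\theta)Z(t)-b(t)=\int_0^\theta Z\,dv-\int_t^\theta[Z(x)-Z(t)]\,dv(x),$$
since the last integral is nonnegative for either order of $t$ and $\theta$.

For part 2, take $Z=V_{\mathcal P}$ and let type $\theta$ choose $D^{-1}(b(\theta))$. For $t<\theta$,
$$b(\theta)-b(t)=v(t)[Z(\theta)-Z(t)]+\int_t^\theta[Z(\theta)-Z(x)]\,dv(x).$$
This is zero exactly when $Z(t)=Z(\theta)$, that is, when the two types share an interval of $\mathcal P$. So paying $Z(\theta)$ for the action of type $\theta$ agrees with Bayes' rule. Pay zero for unused actions. Part 1 gives optimality. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 2

**Lemma 2.** *In any equilibrium of a flat game, $\mathbb E[U]\le\mathbb E[X^\uparrow\psi]$.*

**Proof.** Let $Z:=X^\uparrow$, which is finite, nondecreasing, and left-continuous. Call $t\in[0,\bar\theta]$ a *contact point* if it lies in no ironing interval. At such a point $K_X$ meets its convex minorant, so
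$$\int_x^tX\,dF\le\int_x^tZ\,dF\qquad\text{for all }x<t. \tag{10}$$
For a flat game, (4) reads
$$u(t)\le u(x)+[v(t)-v(x)]\,X(t)\qquad\text{for }0\le x<t<\bar\theta, \tag{11}$$
where the case $x=0$ follows by taking a limit. The same inequality holds with $X(t)$ replaced by the finite number $r(a)$, for any action $a$ optimal for $t$. As $u$ is nondecreasing, it is therefore left-continuous.

*Step 1: Replacing $X$ by $Z$ at contact points.* Let $t\in\Theta$ be a contact point. By (10) and the monotonicity of $Z$, there are types $x_n\uparrow t$ with $X(x_n)\le Z(t)$. Apply (11) with $x_n$ in place of $t$ and pass to the limit:
$$u(t)\le u(x)+[v(t)-v(x)]\,Z(t)\qquad\text{for }0\le x<t. \tag{12}$$

*Step 2: Payoffs at contact points.* Keep such a $t$ and fix $\epsilon>0$. Split $(0,t]$ into the finitely many level sets of $\lceil Z/\epsilon\rceil$. By monotonicity and left-continuity, these have the form $(t_{i-1},t_i]$, with $t_0=0$. Each $t_i$ is a contact point, because $Z$ is constant on every ironing interval. Also $Z(t_i)\le Z+\epsilon$ on $(t_{i-1},t_i]$. Summing (12) gives $u(t)\le\int_0^t(Z+\epsilon)\,dv$. Hence $U(t)\le U_Z(t)$.

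*Step 3: Payoffs on ironing intervals.* Let $(t',t'')$ be an ironing interval, and let $\theta$ lie in it. By (11) and Step 2,
$$u(\theta)\le\int_0^{t'}Z\,dv+[v(\theta)-v(t')]\,X(\theta).$$
Since $Z$ is constant on the interval, this can be written as
$$U(\theta)-U_Z(\theta)\le\left[1-\frac{v(t')}{v(\theta)}\right][X(\theta)-Z(\theta)].$$
The first factor lies in $[0,1]$ and is nondecreasing. By (10) at $t''$, the second has a nonpositive $F$-integral over every $(x,t'')$. The tail comparison therefore gives $\int_{t'}^{t''}(U-U_Z)\,dF\le0$.

Adding over the contact points and the ironing intervals, and using (1), proves the lemma. ∎

**Proof of Theorem 2.** Minimizing $W-\lambda R^2$ is the same as maximizing $\mathbb E[U]+\ell\,\mathbb E[XV]$. Fix an equilibrium of a flat game, and put $Z:=X^\uparrow$ and $\chi:=\psi+\ell V$.

By (6), $K_V$ is a convex minorant of $K_X$. Thus $K_V\le K_Z\le K_X$, with equality at $1$. Upper-tail integrals are therefore largest for $V$ and smallest for $X$. Lemma 2 and the tail comparison give
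$$\mathbb E[U]+\ell\,\mathbb E[XV]\ \le\ \mathbb E[Z\chi]\ \le\ \mathbb E[Z\chi^\uparrow]\ \le\ \mathbb E[V\chi^\uparrow].$$
The three inequalities use, in turn, that $V$, $Z$, and $\chi^\uparrow$ are nondecreasing. If $\chi^\uparrow=\chi_{\mathcal P}$ almost everywhere, the equilibrium that pools $\mathcal P$ attains the right-hand side, by (1), (2), and Lemma 1. This proves part 1.

For part 2, choose
$$\ell:=\frac{\mathbb E[\psi\mid\theta<t]-\psi(t)}{V(t)-\mathbb E[V\mid\theta<t]}\ge0,$$
so that $\chi(t)=\mathbb E[\chi\mid\theta<t]$. Then $\chi(x)\le\chi(t)$ for some $x<t$. Since $\chi$ is convex in $V$, it is nondecreasing above $t$, and $\{x\le t:\chi(x)\le\chi(t)\}$ is an interval ending at $t$. Consequently $\int_0^x[\chi-\chi(t)]\,dF\ge0$ for $x\le t$, with equality at $t$.

The greatest convex minorant of $K_\chi$ is thus the chord over $[0,F(t)]$, followed by $K_\chi$ itself. So pooling $(0,t)$ minimizes $W-\lambda R^2$ for the corresponding $\lambda\ge0$, which implies the claim. ∎

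**Proof of Corollary 2.** By (8), $\psi'(\theta)=-\sigma\theta^{\sigma-z-1}$. Hence $d\psi/dV=-\frac{\sigma}{s\beta}\theta^{\sigma-z-\beta}$ is negative and nondecreasing, and part 2 of Theorem 2 applies.

When only $(0,t)$ is pooled,
$$1-R^2=\frac{F(t)\operatorname{Var}(V\mid\theta<t)}{\operatorname{Var}(V)},\qquad \frac{\beta}{\beta+\sigma}-W=-\frac{F(t)\operatorname{Cov}(V,\psi\mid\theta<t)}{\mathbb E[V]}.$$
Conditional on lying below $t$, the type is distributed as $t$ times a draw from $F$. Also $V(t\theta)=t^\beta V(\theta)$, and $\psi(t\theta)-t^{\sigma-z}\psi(\theta)$ does not depend on $\theta$. So the first expression equals $t^{2\beta+z}$, and the second is a constant times $t^{\beta+\sigma}$. The constant is $\beta/(\beta+\sigma)$, because $W=0$ at $t=1$.

Eliminating $t$ proves the claim for $0<R^2<1$. The bound at $R^2=1$ follows by letting $t\to0$, and at $R^2=0$ it says only that $W\ge0$. Separation and complete pooling attain these endpoints. ∎

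## Appendix C. Proof of Theorem 3

*Part 1.* Relations (5) and (7) use only the agent's optimality, so they hold for each $\omega$. Apply (1) conditional on $\omega$, and use $X^*\ge X$. This gives
$$\mathbb E[U]\ge\mathbb E[X\psi]=\mathbb E[p\psi]=\mathbb E[V\psi]-\mathbb E[\operatorname{Cov}(V,\psi\mid y)],$$
with equality under multiplicative costs. All terms are finite, since $\mathbb E[\psi]=1$, $\mathbb E[U]\le\mathbb E[V]$, and $\mathbb E[V\psi]=\frac{\sigma}{\beta+\sigma}\mathbb E[V]$. Dividing by $\mathbb E[V]$ proves the claim.

*Part 2.* Suppose $V$ and $\psi$ are oppositely ordered. For almost every $y$, two independent draws from their conditional distribution satisfy $(V-\tilde V)(\psi-\tilde\psi)\le0$. The conditional covariance is therefore nonpositive, and part 1 gives the bound.

Suppose instead that the support contains $(x_1,k_1)$ and $(x_2,k_2)$ with $x_1<x_2$ and $k_1<k_2$. Let $M_i$ be the event that $(V,\psi)$ lies in a small neighborhood of $(x_i,k_i)$, that $\theta\in J$, and that $1/n\le g(\omega)\le n$. Take the compact interval $J\subset\Theta$ and the integer $n$ large enough that both events have positive probability.

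For a bounded weight $\eta\ge0$, write $\operatorname{Cov}_\eta$ for covariance under the prior reweighted by $\eta/\mathbb E[\eta]$. Let $\eta_0:=\sum_i\mathbf 1_{M_i}/\mathbb P(M_i)$. For small neighborhoods, $\operatorname{Cov}_{\eta_0}(V,\psi)$ is close to $(x_2-x_1)(k_2-k_1)/4$, hence positive.

Extend $\eta_0$ by zero and smooth it:
$$\eta(\theta,\omega):=\frac1{2h}\int_{\theta-h}^{\theta+h}\eta_0(t,\omega)\,dt.$$
As $h\to0$, $\eta\to\eta_0$ boundedly and almost surely. Since $V$, $\psi$, and $V\psi$ are integrable, we can fix a small $h$ with $\operatorname{Cov}_\eta(V,\psi)>0$. This $\eta$ is Lipschitz in $\theta$, uniformly in $\omega$. It vanishes unless $1/n\le g\le n$ and $\theta$ lies in a fixed compact subinterval of $\Theta$.

Now construct a game. The agent either opts out for free, which generates its own signal, or chooses $t\in\Theta$. Action $t$ generates a signal $*$ with probability $\epsilon\eta(t,\omega)$, and otherwise generates the number $V(t,\omega)$. Pay zero for opting out, face value for a number, and $m:=\mathbb E[\eta V]/\mathbb E[\eta]$ for $*$. These payments satisfy Bayes' rule if every type chooses $t=\theta$. The expected pay from $t$ is
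$$Z(t,\omega)=V(t,\omega)+\epsilon\,\eta(t,\omega)\,[m-V(t,\omega)].$$

On the region where $\eta$ can be nonzero, $\partial V/\partial t$ is bounded away from zero and $\eta\cdot(m-V)$ is uniformly Lipschitz in $t$. So for small $\epsilon>0$, every $Z(\cdot,\omega)$ is nondecreasing. Define $b(\cdot,\omega)$ from it as in Lemma 1, and let action $t$ cost $b(t,\omega)\theta^{-\sigma}$. By that lemma, choosing $t=\theta$ is an equilibrium.

Every on-path signal other than $*$ reveals $V$. Hence
$$\mathbb E[\operatorname{Cov}(V,\psi\mid y)]=\epsilon\,\mathbb E[\eta]\operatorname{Cov}_\eta(V,\psi)>0,$$
and the equality in part 1 gives $W>\beta/(\beta+\sigma)$. ∎

## Appendix D. Proof of Proposition 1

The left side of (9) rises continuously from $0$ to $\infty$. The right side is continuous, positive, and bounded on $[0,1]$. So a solution exists. Fix one, put $\kappa:=\gamma W\in(0,\gamma)$, and let $p(y)=Ly^\kappa$ for some $L>0$.

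Then $r(a)=L'a^\kappa$, where $L':=Le^{\kappa^2\tau^2/2}$. The payoff $L'a^\kappa-e^{-k}a^\gamma$ has the unique maximizer given by
$$\ln a=\frac{k+\ln(\kappa L'/\gamma)}{\gamma-\kappa}.$$
At this action, cost is $\kappa/\gamma$ times expected pay.

Since $(\ln\theta,\ln y)$ is normal, $\mathbb E[V\mid y]$ is proportional to a power of $y$. The exponent is
$$\frac{\beta\operatorname{Cov}(\ln\theta,\ln y)}{\operatorname{Var}(\ln y)}=\frac{\beta c\,(\gamma-\kappa)}{\operatorname{Var}(k)+\tau^2(\gamma-\kappa)^2},$$
which equals $\kappa$ by (9). Thus $p(y)=\mathbb E[V\mid y]$ as soon as their means agree. As $\mathbb E[p]$ is proportional to $L^{\gamma/(\gamma-\kappa)}$, some $L$ achieves this. The resulting equilibrium has waste $\kappa/\gamma=W$. ∎

## Appendix E. Invariance to Stakes Requires Costs That Factor

This appendix uses FK's model with a general cost $C$ and benefit $sB(\hat\theta)$. Their Assumption 1 makes each $C(\cdot,\theta)$, for $\theta>0$, an increasing bijection of $[0,\infty)$. Their Proposition 2 shows that at interior types a separating strategy $A_s$ is positive and differentiable, with $C_a(A_s(\theta),\theta)A_s'(\theta)=sB'(\theta)$.

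**Proposition 2.** *In FK's model, let $C$ be continuously differentiable on $(0,\infty)\times\Theta$. Suppose that for one benefit function $B$, each type's separating waste is the same for all $s>0$. Then on $[0,\infty)\times\Theta$, $C$ is a function of $a$ times a function of $\theta$.*

**Proof.** By hypothesis, $C(A_s(\theta),\theta)=s\,h(\theta)$ for a positive differentiable function $h$ that does not depend on $s$. Differentiating in $\theta$ gives $sB'+C_\theta=sh'$. Hence
$$\frac{\partial\ln C}{\partial\theta}(A_s(\theta),\theta)=\frac{h'(\theta)-B'(\theta)}{h(\theta)}.$$
As $s$ ranges over $(0,\infty)$, so does $s\,h(\theta)$, and therefore so does $A_s(\theta)$. Thus $\partial\ln C/\partial\theta$ does not depend on $a$. Integrating in $\theta$ proves the claim. ∎
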